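# A short convergence proof for hybrid inertial viscosity-type forward-backward algorithms under a corrected step-size condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filali, Dilshad, Akram, Khan and Irfan stated strong convergence theorems for two algorithms that seek a common solution of a variational inclusion and a fixed point problem in a Hilbert space. As printed, these theorems fail when the step sizes $\mu_k$ approach their upper bound $2\kappa$ too quickly. We prove both under the original assumptions together with $\psi_k/(2\kappa-\mu_k)\to0$, where $\psi_k$ is the viscosity weight. This condition is weaker than $\sup_k\mu_k<2\kappa$, which the original proof uses tacitly, and it is necessary whenever the ratio has a limit. The proof rests on one Lyapunov function. It needs no case distinction, no estimate of successive differences and no weak convergence, and the step sizes may oscillate.

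**Keywords:** Hilbert space; viscosity approximation; variational inclusion; fixed point; Lyapunov function; strong convergence

**Mathematics Subject Classification:** 47H05, 47H09, 47J25

## 1. Introduction

In what follows, $\mathbb H$ is a real Hilbert space, $P_{\mathbb D}$ is the metric projection onto a nonempty closed convex set $\mathbb D$, and $\to$ means convergence in norm.

The fixed point problem for a nonexpansive mapping $S:\mathbb H\to\mathbb H$ asks for a point of
$$\Omega=\operatorname{Fix}(S)=\{x: Sx=x\}.$$
Halpern [8] and Wittmann [15] gave conditions on the weights $\psi_k$ under which
$$w_{k+1}=\psi_kz+(1-\psi_k)Sw_k$$
converges to $P_\Omega z$. In the viscosity method of Moudafi [12], the anchor $z$ is replaced by $Qw_k$, where $Q$ is a contraction.

The variational inclusion problem for a $\kappa$-inverse strongly monotone $B$ and a maximal monotone $G$ asks for a point of
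$$\Phi=\{x:0\in Bx+Gx\}.$$
The forward-backward method [10] iterates the mappings
$$T_\lambda=(I+\lambda G)^{-1}(I-\lambda B),\qquad 0<\lambda<2\kappa .$$

Thong and Vinh [14] combined these methods with the inertial term of Alvarez and Attouch [1] to approximate a point of $\Phi\cap\Omega$. Filali et al. [7] proposed two further combinations, recalled below as Algorithms 3.1 and 3.2. Their main result [7, Theorem 3.1] and its companion [7, Theorem 3.2] assert strong convergence for all step sizes with $0<\mu<\mu_k<2\kappa$.

In that generality both assertions are false, as Example 5.1 shows. The proof in [7] makes two unstated assumptions. The deduction of its equation (3.17) needs $\sup_k\mu_k<2\kappa$, and its equation (3.20) treats $T_{\mu_k}$ and $T_{\mu_{k-1}}$ as the same mapping. We weaken the first assumption to $\psi_k/(2\kappa-\mu_k)\to0$ and remove the second.

There are two usual routes to results of this kind.

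- The first shows that $\|w_{k+1}-w_k\|\to0$ by one recursion, locates the weak cluster points, and concludes by another recursion. It requires slowly varying steps. For example, Boţ and Meier [5, Theorem 2] assume $\sum|\mu_{k+1}-\mu_k|<\infty$.
- The second uses the case distinction of Maingé [11] and needs a property such as strong nonexpansiveness of the iteration maps; see [2]. A general nonexpansive $S$ does not provide this.

The proof in [7] goes through both routes. Ours uses neither. We bound the one troublesome inner product by a difference $h(w_k)-h(w_{k+1})$ plus small errors, where $h$ is a quadratic function. Adding $\psi_kh(w_k)$ to the squared distance from the solution then cancels this difference.

The closest earlier idea known to us is due to Shioji and Takahashi [13]. They compare Halpern's iterates with the approximate fixed points of Browder [6], and we build $h$ from those same points. Their argument uses Banach limits and $\|w_{k+1}-w_k\|\to0$, both of which the correction term makes unnecessary. Correcting a Lyapunov function by a small term is a familiar device in stochastic approximation [9].

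## 2. Preliminaries

For all $a,b\in\mathbb H$,
$$\|a+b\|^2\ge\|a\|^2+2\langle a,b\rangle. \tag{2.1}$$

**Definition 2.1.** A mapping $U:\mathbb H\to\mathbb H$ is

(a) nonexpansive if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y$;

(b) a $\theta$-contraction, where $0<\theta<1$, if $\|Ux-Uy\|\le\theta\|x-y\|$ for all $x,y$;

(c) $\kappa$-inverse strongly monotone ($\kappa$-ism), where $\kappa>0$, if $\langle Ux-Uy,x-y\rangle\ge\kappa\|Ux-Uy\|^2$ for all $x,y$.

**Definition 2.2.** An operator $G:\mathbb H\to2^{\mathbb H}$ is monotone if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Gx$ and $b\in Gy$. It is maximal monotone if, in addition, $I+\lambda G$ is onto for every $\lambda>0$.

For maximal monotone $G$, the mapping $T_\lambda$ is single-valued and defined everywhere, and
$$v=T_\lambda x\iff \frac{x-v}{\lambda}-Bx\in Gv. \tag{2.2}$$
In particular, $\operatorname{Fix}(T_\lambda)=\Phi$.

**Remark 2.1.** Apart from Banach's contraction principle, the convergence proof uses only the following textbook facts [4]. A nonempty closed convex set $\mathbb D$ has a unique point nearest to any given point, and $P_{\mathbb D}$ is nonexpansive. If $U$ is nonexpansive, then $\operatorname{Fix}(U)$ is closed and convex, and $I-U$ is monotone.

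The first lemma is standard; see [4] and, for (b), [5, Lemma 3]. We include its proof.

**Lemma 2.1.** *Let $B$ be $\kappa$-ism, let $G$ be maximal monotone, and let $0<\mu\le\lambda<2\kappa$.*

*(a) $T_\lambda$ is nonexpansive, and for $x\in\mathbb H$ and $p\in\Phi$,*
$$\|T_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\kappa}\Big)\|x-T_\lambda x\|^2 .$$

*(b) $\|T_\lambda x-T_\mu x\|\le\|x-T_\lambda x\|$ for all $x\in\mathbb H$.*

*(c) If $S$ is nonexpansive and $\Phi\cap\Omega\ne\emptyset$, then $\operatorname{Fix}(T_\mu S)=\Phi\cap\Omega$.*

*Proof.* (a) Put $d=T_\lambda x-T_\lambda y$, $r=x-y-d$ and $b=Bx-By$. By (2.2) and monotonicity, $\langle r-\lambda b,d\rangle\ge0$. Hence
$$\langle r,d\rangle\ge\lambda\langle b,x-y\rangle-\lambda\langle b,r\rangle\ge\lambda\kappa\|b\|^2-\lambda\|b\|\|r\|\ge-\frac{\lambda}{4\kappa}\|r\|^2 .$$
Thus $\|x-y\|^2=\|d+r\|^2\ge\|d\|^2+(1-\frac\lambda{2\kappa})\|r\|^2$, which gives both claims.

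(b) Put $r=x-T_\lambda x$ and $d=T_\lambda x-T_\mu x$. By (2.2) and monotonicity, $\langle r/\lambda-(r+d)/\mu,d\rangle\ge0$. So $\|d\|^2\le(\mu/\lambda-1)\langle r,d\rangle\le\|r\|\|d\|$.

(c) If $x=T_\mu Sx$ and $p\in\Phi\cap\Omega$, then (a), applied at $Sx$, gives $\|x-p\|^2\le\|x-p\|^2-(1-\frac{\mu}{2\kappa})\|Sx-x\|^2$. So $Sx=x$, and then $T_\mu x=x$. The reverse inclusion is clear. □

The second lemma supplies the correction term. The convergence $y_n\to0$ in its proof is Browder's theorem [6], which we reprove by Halpern's elementary method [8].

**Lemma 2.2.** *Let $U:\mathbb H\to\mathbb H$ be nonexpansive, and suppose that $0$ is the fixed point of $U$ nearest to $z$. Given $M,\varepsilon>0$, there are $n\ge1$ and $y\in\mathbb H$ such that $h(x)=n\|x-y\|^2$ satisfies*
$$2\langle z,Ux\rangle\le h(x)-h(Ux)+\varepsilon\qquad\text{whenever }\|x\|\le M. \tag{2.3}$$

*Proof.* Let $y_n$ be the fixed point of the contraction $x\mapsto(z+nUx)/(n+1)$, so that
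$$y_n-Uy_n=(z-y_n)/n. \tag{2.4}$$
Let $(q,t)$ be either $(0,0)$ or $(y_m,1/m)$ with $m>n$. Then $q-Uq=t(z-q)$, and the monotonicity of $I-U$ gives
$$\tfrac1n\langle z-y_n,q-y_n\rangle\le t\langle z-q,q-y_n\rangle\le t\langle z-y_n,q-y_n\rangle .$$
Since $t<1/n$, we get $\langle z-y_n,q-y_n\rangle\le0$, that is,
$$\|q-y_n\|^2\le\|z-q\|^2-\|z-y_n\|^2 .$$
Hence $\|z-y_n\|$ is nondecreasing and at most $\|z\|$, and $\{y_n\}$ is a Cauchy sequence. By (2.4), its limit is a fixed point of $U$. This limit is within distance $\|z\|$ of $z$, so it equals $0$.

By (2.4), $Ux-Uy_n=(Ux-y_n)+(z-y_n)/n$. Since $\|Ux-Uy_n\|\le\|x-y_n\|$, inequality (2.1) yields
$$2\langle z-y_n,Ux-y_n\rangle\le n\|x-y_n\|^2-n\|Ux-y_n\|^2 .$$
As $\|Ux\|\le\|x\|$, the left side tends to $2\langle z,Ux\rangle$ uniformly for $\|x\|\le M$. Take $y=y_n$ with $n$ large. □

## 3. Main contribution

The assumptions of [7] are the following.

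**(A₁)** $B:\mathbb H\to\mathbb H$ is $\kappa$-ism.

**(A₂)** $G:\mathbb H\to2^{\mathbb H}$ is maximal monotone.

**(A₃)** $S$ is a nonexpansive mapping and $Q$ a $\theta$-contraction of $\mathbb H$.

**(A₄)** $\psi_k\in(0,1)$, $\psi_k\to0$, $\sum\psi_k=\infty$ and $\sum|\psi_{k+1}-\psi_k|<\infty$.

**(A₅)** $\tau_k>0$ and $\tau_k/\psi_k\to0$.

**(A₆)** $\Phi\cap\Omega\neq\emptyset$.

In [7], (A₅) also requires $\sum\tau_k<\infty$, which we do not need. As there, the step sizes satisfy $0<\mu<\mu_k<2\kappa$ for a fixed $\mu$. Our correction is

**(A₇)** $\psi_k/(2\kappa-\mu_k)\to0$.

By (A₄), this holds whenever $\sup_k\mu_k<2\kappa$. Related ratio thresholds, for viscosity iterations with vanishing resolvent parameters, appear in [3].

**Algorithm 3.1** ([7]). Fix $w_0,w_1\in\mathbb H$. For $k\ge1$, choose $\sigma_k\ge0$ so that $e_k=\sigma_k(w_k-w_{k-1})$ satisfies $\|e_k\|\le\tau_k$, and set
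$$u_k=\psi_kQw_k+(1-\psi_k)(Sw_k+e_k),\qquad v_k=T_{\mu_k}u_k,\qquad w_{k+1}=T_{\mu_k}v_k. \tag{3.1}$$

**Remark 3.1.** Every $\sigma_k$ permitted by the rule in [7] gives $\|e_k\|\le\tau_k$. We omit the stopping test, since the theorem concerns the infinite sequence.

**Theorem 3.1.** *Assume (A₁)–(A₇) and $0<\mu<\mu_k<2\kappa$. Then the sequence $\{w_k\}$ of Algorithm 3.1 converges strongly to the unique point $w$ with $w=P_{\Phi\cap\Omega}Qw$. The same holds for (3.1) with arbitrary vectors $e_k$ satisfying $\|e_k\|\le\tau_k$.*

*Proof.* Put $U=T_\mu S$. By Lemma 2.1, $U$ is nonexpansive and $\operatorname{Fix}(U)=\Phi\cap\Omega$. The contraction $P_{\Phi\cap\Omega}Q$ has a unique fixed point $w$. The assumptions and (3.1) keep their form when the origin is moved, so we may take $w=0$. Then $S$ and every $T_{\mu_k}$ fix $0$, and $0$ is the fixed point of $U$ nearest to $z=Q0$. Write
$$\gamma_k=(1-\theta)\psi_k,\qquad c_k=1-\frac{\mu_k}{2\kappa},\qquad r_k=\|u_k-v_k\| .$$

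*Step 1: the basic estimate.* By (3.1) and Lemma 2.1(a),
$$\|u_k-\psi_kz\|\le(1-\gamma_k)\|w_k\|+\tau_k,\qquad \|w_{k+1}\|^2\le\|v_k\|^2\le\|u_k\|^2-c_kr_k^2. \tag{3.2}$$
By (A₅), there is $M\ge\|w_1\|$ with $\psi_k\|z\|+\tau_k\le\gamma_kM$ for all $k$. Then
$$\|w_{k+1}\|\le\|u_k\|\le(1-\gamma_k)\|w_k\|+\gamma_kM,$$
so $w_k$, $u_k$ and $Uw_k$ lie in the ball $\|x\|\le M$ for all $k\ge1$. By (2.1), $\|u_k\|^2\le\|u_k-\psi_kz\|^2+2\psi_k\langle z,u_k\rangle$. With (3.2) and (A₅), this gives
$$\|w_{k+1}\|^2\le(1-\gamma_k)\|w_k\|^2+2\psi_k\langle z,u_k\rangle-c_kr_k^2+o(\psi_k). \tag{3.3}$$

*Step 2: the inner product.* We have $\|u_k-Sw_k\|\le\psi_k\|Qw_k-Sw_k\|+\tau_k\to0$. So Lemma 2.1(b) gives
$$\|v_k-Uw_k\|\le\|T_{\mu_k}u_k-T_\mu u_k\|+\|u_k-Sw_k\|\le r_k+o(1).$$
Also $\|w_{k+1}-v_k\|\le r_k$, because $T_{\mu_k}$ is nonexpansive. Thus both $u_k$ and $w_{k+1}$ are within $2r_k+o(1)$ of $Uw_k$.

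Fix $\varepsilon>0$, take $h$ from Lemma 2.2, and apply (2.3) at $x=w_k$. Since $h$ and $\langle z,\cdot\rangle$ are Lipschitz on the ball, there is a constant $L$, independent of $k$, such that
$$2\langle z,u_k\rangle\le h(w_k)-h(w_{k+1})+Lr_k+\varepsilon+o(1). \tag{3.4}$$

*Step 3: the Lyapunov function.* By (A₇),
$$L\psi_kr_k-c_kr_k^2\le\frac{L^2\psi_k^2}{4c_k}=o(\psi_k).$$
Inserting (3.4) into (3.3) therefore gives
$$\|w_{k+1}\|^2+\psi_kh(w_{k+1})\le(1-\gamma_k)\|w_k\|^2+\psi_kh(w_k)+\varepsilon\psi_k+o(\psi_k).$$
Put
$$V_k=\|w_k\|^2+\psi_kh(w_k),\qquad C=\sup_kh(w_k)<\infty .$$
Since $\gamma_k\psi_kh(w_k)=o(\psi_k)$, for all large $k$ we have
$$V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\frac{2\varepsilon}{1-\theta}+C|\psi_{k+1}-\psi_k| .$$
As in Xu's lemma [16], induction gives, for large $N$ and all $k\ge N$,
$$V_{k+1}\le\frac{2\varepsilon}{1-\theta}+V_N\prod_{j=N}^k(1-\gamma_j)+C\sum_{j=N}^k|\psi_{j+1}-\psi_j| .$$
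Let $k\to\infty$ and then $N\to\infty$. By (A₄), $\limsup\|w_k\|^2\le\limsup V_k\le2\varepsilon/(1-\theta)$. Since $\varepsilon$ was arbitrary, $w_k\to0$. □

The second algorithm of [7] reduces to the first by a change of variable.

**Algorithm 3.2** ([7]). With $w_0$, $w_1$ and $e_k$ chosen as in Algorithm 3.1, set
$$u_k=\psi_kQw_k+(1-\psi_k)(w_k+e_k),\qquad v_k=T_{\mu_k}u_k,\qquad w_{k+1}=ST_{\mu_k}v_k .$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the sequence $\{w_k\}$ of Algorithm 3.2 converges strongly to the same point $w=P_{\Phi\cap\Omega}Qw$.*

*Proof.* Put $x_{k+1}=T_{\mu_k}v_k$. For $k\ge2$ we have $w_k=Sx_k$, and so
$$u_k=\psi_kQSx_k+(1-\psi_k)(Sx_k+e_k).$$
Thus $\{x_k\}_{k\ge2}$ satisfies (3.1) with the $\theta$-contraction $QS$ in place of $Q$. Since $Sw=w$, we have $w=P_{\Phi\cap\Omega}QSw$. Theorem 3.1 gives $x_k\to w$, and hence $w_k=Sx_k\to w$. □

A constant $Q$ gives the special cases in [7, Algorithms 3.3 and 3.4].

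**Corollary 3.1.** *Under the assumptions of Theorem 3.1 with $Q\equiv z$, both algorithms converge strongly to $P_{\Phi\cap\Omega}z$.*

## 4. Applications

The two theoretical applications in [7] carry over. In both, we assume (A₃)–(A₅), (A₇) and $0<\mu<\mu_k<2\kappa$.

### 4.1. The variational inequality problem

Let $B$ be $\kappa$-ism, and let $G$ be the normal cone operator of a nonempty closed convex set $\mathbb D$. Then $G$ is maximal monotone, $T_\lambda=P_{\mathbb D}(I-\lambda B)$, and
$$\Phi=\{x\in\mathbb D:\langle Bx,y-x\rangle\ge0\text{ for all }y\in\mathbb D\}.$$
If this set meets $\Omega$, both algorithms converge strongly to the point $w=P_{\Phi\cap\Omega}Qw$.

### 4.2. The convex optimization problem

Let $f:\mathbb H\to\mathbb R$ be convex with a $(1/\kappa)$-Lipschitz gradient, and let $g:\mathbb H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then $B=\nabla f$ is $\kappa$-ism, $G=\partial g$ is maximal monotone, and $\Phi$ is the set of minimizers of $f+g$ [4]. If $S$ fixes some minimizer, both algorithms converge strongly to the minimizer $w=P_{\Phi\cap\Omega}Qw$.

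## 5. Counterexample

The following example shows that (A₇) can be neither dropped nor replaced by boundedness of the ratio.

**Example 5.1.** Let $\mathbb H=\mathbb R$, $Bx=x/\kappa$, $G=0$, $S=I$ and $Q\equiv1$. Take any parameters satisfying (A₄), (A₅), $0<\mu<\mu_k<2\kappa$ and
$$2\kappa-\mu_k=O(\psi_k).$$
Then (A₁)–(A₆) hold, $\Phi\cap\Omega=\{0\}$, and the two algorithms coincide. They give
$$w_{k+1}=(1-\mu_k/\kappa)^2u_k=(1+O(\psi_k))\,u_k .$$
Suppose that $w_k\to0$. Then $u_k=w_k+\psi_k+o(\psi_k)\to0$, and therefore
$$w_{k+1}=w_k+\psi_k+o(\psi_k).$$
Since $\sum\psi_k=\infty$, this forces $w_k\to+\infty$, a contradiction. So $\{w_k\}$ does not converge to the only common solution, whatever the starting points and the admissible inertial parameters.

A concrete choice is
$$\kappa=\mu=1,\qquad\psi_k=\frac1{k+1},\qquad\tau_k=\psi_k^2,\qquad\mu_k=2-\psi_k .$$
It meets every hypothesis printed in [7], including $\sum\tau_k<\infty$, and it has $\psi_k/(2\kappa-\mu_k)=1$. The stopping test $w_{k+1}=v_k=w_k=u_k$ of [7] is never met. Indeed, the test would force $u_k=w_k=0$, whereas $w_k=0$ gives $u_k\ge\psi_k-\tau_k>0$.

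**Remark 5.1.** Suppose that the parameters satisfy (A₄), (A₅) and $0<\mu<\mu_k<2\kappa$, and that $\psi_k/(2\kappa-\mu_k)$ has a limit in $[0,\infty]$. By Theorems 3.1 and 3.2 and Example 5.1, the conclusions of [7] hold for all admissible operators if and only if this limit is $0$. We do not claim that (A₇) is necessary when the ratio has no limit.

## 6. Conclusions

The two convergence theorems of [7] are false as printed. Under the additional condition (A₇), both follow from one recursion for
$$V_k=\|w_k-w\|^2+n\psi_k\|w_k-y\|^2 .$$
This recursion replaces the case distinction, the analysis of successive differences, the weakly convergent subsequences, the demiclosedness principle and the maximality of $B+G$ used in the original proof. It covers every step-size sequence in a compact subinterval of $(0,2\kappa)$, however irregular, and it does not require summable inertial terms.
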